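# Minimax Rates for Regressing Microstructure Noise Variance on Volatility in High-Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mykland proposed regressing the variance of microstructure noise on the spot variance of the efficient price. We determine how accurately the slope can be estimated from $n$ equidistant noisy prices on a fixed interval. We assume that the spot variance is a non-degenerate continuous Itô process, the price has finitely many jumps, the noise is conditionally independent with finite moments, and the regression residual is bounded and exogenous. With no smoothness imposed on the residual, the minimax root mean squared error has exact order $(\log n)^{-3/2}$. A closed-form estimator built from smoothed local minima of the noise variance attains this rate and yields confidence intervals. The lower bound holds even if both regression variables are observed without error. Estimators that are linear in the noise variance cannot improve on $(\log n)^{-1}$. For residuals of mean-square smoothness $s\in(0,1)$, the minimax rate is $n^{-s/\max(4,\,4s+2)}$, which is $n^{-1/8}$ for Itô residuals.

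**Keywords**: Microstructure, Liquidity, Volatility, Minimax Lower Bounds, Infill Regression, Local Minima

**JEL classification**: C13, C14, C22, C58

## 1 Introduction

Liquidity tends to deteriorate when prices become volatile. High-frequency prices carry information on both quantities. The variance $g_t$ of the microstructure noise measures illiquidity, and the spot variance $c_t=\sigma_t^2$ of the efficient price measures risk. Chen and Mykland (2017, Section 7.1) link the two by

$$g_t=\beta c_t+\zeta_t, \tag{1}$$

where the residual $\zeta$ is independent of volatility. We have absorbed their intercept into $\zeta$. They estimate $\beta$ by least squares, state a consistency lemma, and leave the finer properties of the regression open.

We ask how far that lemma can be improved by any estimator. Under the assumptions of Section 2, chiefly non-degenerate continuous Itô volatility and a bounded exogenous residual, the answer has two parts.

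*i)* If the residual may be arbitrarily irregular, as in the original formulation, the optimal rate is $(\log n)^{-3/2}$. Least squares can be inconsistent here, and every estimator linear in $g$ loses at least a factor $\sqrt{\log n}$. The optimal estimator exploits the fact that a variance is bounded below.

*ii)* If the residual has smoothness $s\in(0,1)$, the optimal rate is $n^{-s/4}$ for $s\le1/2$ and $n^{-s/(4s+2)}$ for $s\ge1/2$.

### 1.1 Literature review

Three lines of research are relevant.

The first is high-frequency econometrics. Bandi and Russell (2006) and Aït-Sahalia and Yu (2009) document the relation between noise and volatility. Regressions in levels with persistent residuals are unreliable (Phillips, 1986). When both variables are semimartingales, one regresses increments instead (Barndorff-Nielsen and Shephard, 2004; Mykland and Zhang, 2006). The rate $n^{-1/8}$ is familiar from leverage and volatility of volatility under noise (Wang and Mykland, 2014; Li, Liu and Zhang, 2022). Our polynomial lower bounds use a Gaussian divergence estimate of the kind in Munk and Schmidt-Hieber (2010).

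The second, and the closest mathematically, is infill regression in spatial statistics. Bolin and Wallin (2024) characterize consistency of generalized least squares through the Cameron–Martin space of a Gaussian residual. For standard families of Gaussian fields in dimension $d$, Datta and Stein (2025) show that the slope is estimable if the covariate is less than $d/2$ smoother than the residual, and not if it is more than $d/2$ smoother. They also allow dependence between the two, which we do not. Huang (2026) obtains this threshold on general supports. A semimartingale covariate has smoothness $1/2$, so a residual with no smoothness lies exactly on the threshold. We know of no earlier minimax rate for an arbitrary bounded residual, nor for (1) with both variables latent.

The third suggested our exponents. The small ball probability of the two-parameter Brownian sheet has logarithm of order $-\varepsilon^{-2}\log^2(1/\varepsilon)$ in $L^2$ (Csáki, 1984) and $-\varepsilon^{-2}\log^3(1/\varepsilon)$ in the supremum norm (Talagrand, 1994). The same powers, 2 and 3, appear in our bounds on squared errors, although our proofs do not use these theorems. Summing differences of extrema across scales is akin to Schmidt's (1972) argument in discrepancy theory. It also underlies the morphological Haar wavelet (Heijmans and Goutsias, 2000).

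### 1.2 Structure of this paper

Section 2 gives the model. Section 3 constructs the estimator for irregular residuals, and Section 4 shows that its rate is optimal. Section 5 treats smooth residuals. Section 6 compares the cases and Section 7 concludes. All proofs are in the Appendix.

## 2 The model and assumptions

### 2.1 Model setup

On a filtered space $(\Omega^{(0)},\mathcal F^{(0)},\{\mathcal F_t\}_{t\in[0,1]},\mathbb P^{(0)})$, let

$$X_t=X_0+\int_0^t b_u\,du+\int_0^t\sqrt{c_u}\,dW_u+J_t,\qquad dc_t=c_t(\mu_t\,dt+\gamma_t\,dB_t).$$

The $\{\mathcal F_t\}$-Brownian motions $W$ and $B$ may be arbitrarily correlated. On an extension of this space we observe

$$Y_i=X_{t_i}+\epsilon_i,\qquad t_i=i/n,\quad 0\le i\le n.$$

### 2.2 Observational notation

Throughout, $n$ is large. Let $M$ be the largest power of 4 not exceeding $\sqrt n$. Put $m=\lfloor n/(4M)\rfloor$ and $T=4mM/n$, so that $m\asymp M\asymp\sqrt n$ and $T\to1$.

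Cut $[0,T)$ into $M$ *windows* of $4m$ observations each. Let $\overline Y_{a,1},\dots,\overline Y_{a,4}$ be the averages of the four consecutive runs of $m$ observations in window $a$. Define

$$U_a=\frac nm(\overline Y_{a,4}-\overline Y_{a,1})(\overline Y_{a,3}-\overline Y_{a,2}),\qquad V_i=\tfrac12(Y_{2i+1}-Y_{2i})^2 .$$

The statistic $U_a$ combines pre-averaging (Jacod et al., 2009) with the nested increments of Zhou (1996). Its two factors share no observation, so the noise causes no bias, however $g$ varies.

For a power of four $K\le n^{1/4}$, put $h=T/K$ and call $[(k-1)h,kh)$ the $k$-th *block*. Clip every $U_a$ and $V_i$ to $[-n^{1/8},n^{1/8}]$. Let $\widehat c_k$ and $\widehat g_k$ be the respective averages of the clipped values in block $k$. For a process $x$, let $\bar x_k$ be its average over the observation times in block $k$.

### 2.3 Assumptions

Fix constants $L\ge1$ and $L_q\ge(2q-1)!!$ for $q=1,2,\dots$

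**Assumption 1. Non-degenerate Itô volatility.** The processes $b,\mu,\gamma$ are progressively measurable, with $|b_t|,|\mu_t|\le L$ and $c_0,\gamma_t\in[1/L,L]$.

**Assumption 2. Finitely many price jumps.** $J$ is an adapted step process. Its number of jumps $\nu$ satisfies $E(\nu^q|\mathcal F_0)\le L_q$ for all $q$.

**Assumption 3. Conditionally independent noise.** Given $\mathcal F^{(0)}$, the $\epsilon_i$ are independent and centered, with variances $g_{t_i}$ and $2q$-th moments at most $L_q(1+g_{t_i})^q$. The conditional law of $\epsilon_i$ is $\mathcal F_{t_i}$-measurable.

**Assumption 4. Bounded exogenous residual.** Equation (1) holds with $\beta\in[0,L]$. The whole path of $\zeta$ is $\mathcal F_0$-measurable and takes values in $[0,L]$.

**Assumption 5. Residual of smoothness $s$.** $E|\zeta_t-\zeta_u|^2\le L^2|t-u|^{2s}$ for all $t\neq u$.

Assumption 4 covers any bounded nonnegative residual that is independent of the drivers of $(X,c)$, since its path can be added to $\mathcal F_0$. This is how we read the independence in (1). Our lower bounds remain valid under any weaker reading.

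The sign restrictions are forced by $g\ge0$. Given $\mathcal F_0$, the variable $\log c_t$ is a bounded term plus a Brownian motion evaluated at a time in $[t/L^2,L^2t]$. It is therefore unbounded in both directions for $t>0$, which requires $\beta\ge0$ and $\zeta_t\ge0$.

Let $\mathcal P_s$ be the class of models satisfying Assumptions 1–5. For $s=0$, Assumption 5 adds nothing. The minimax risk is

$$R_n(s)=\inf_{\check\beta}\sup_{\mathcal P_s}\big(E(\check\beta-\beta)^2\big)^{1/2},$$

where the infimum runs over all estimators based on $Y_0,\dots,Y_n$. Constants $C$ depend only on $L$, $(L_q)$ and $s$.

## 3 Irregular residuals: the first estimator

### 3.1 Prelude: why least squares fails

Let $c$ be a driftless geometric Brownian motion. Let $\zeta_t=\frac12+\varsigma(t-\frac12)$, where $\varsigma$ is an independent random sign. If the local estimates of $g$ and $c$ are consistent in $L^2[0,1]$, the least squares slope converges to

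$$\beta+\varsigma\,\frac{\int_0^1(t-\frac12)c_t\,dt}{\int_0^1\big(c_t-\int_0^1c_u\,du\big)^2dt}.$$

The numerator equals $\frac12\int_0^1t(1-t)\,dc_t$, which has positive variance. Hence Lemma 3 of Chen and Mykland (2017) needs an additional condition. On a fixed interval, independent processes need not have orthogonal paths.

A rough count suggests what can be achieved instead. At scale $4^{-j}$ there are $4^j$ increments of $c$, each of size $2^{-j}$. If the residual fluctuates by $a_j$ at that scale, the scale carries information of order $a_j^{-2}$.

Suppose we combine $\ell\asymp\log n$ scales. When fluctuations are measured by local averages, boundedness gives only $\sum a_j^2\le C$, which guarantees information of order $\ell^2$. When they are measured by local minima, it gives $\sum a_j\le C$, which guarantees order $\ell^3$. We now make this precise.

### 3.2 The first estimator $\widehat\beta_n$

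Let $K$ be the largest power of 4 not exceeding $n^{1/4}$. Let $\ell$ be the largest integer with $16^\ell\le n^{1/8}$. The *cells of generation $j$* are the $4^j$ equal half-open subintervals of $[0,T)$. Let $\mathcal I$ be the set of cells of generations $\ell\le j<2\ell$. Each $I\in\mathcal I$ has quarters $I_1,\dots,I_4$, numbered from left to right, and these are unions of blocks.

For $z\in\mathbb R^K$ and a union of blocks $A$, set

$$F_A(z)=-\log\Big(\operatorname*{ave}_{\text{blocks }k\text{ in }A}e^{-\ell z_k}\Big),\qquad D_I(z)=F_{I_3}(z)-F_{I_1}(z).$$

Thus $F_A(z)/\ell$ is a smoothed minimum of $z$ over $A$.

**Lemma 1.** *If $z$ has nonnegative entries with average at most $L$, then*

$$\frac1{\ell T}\sum_{I\in\mathcal I}|I|\,|D_I(z)|\le4L+4\log4 .$$

The weights $|I|/(\ell T)$ sum to one. So in a typical cell the two smoothed minima differ by $O(1/\ell)$, whatever $z$ is.

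For a cell $A=[t,t')$ with $t>0$, estimate the increment of $c$ over $A$ by $\widehat\Delta_A=\widehat c_{t'/h}-\widehat c_{t/h}$. Write $\widehat D_I=D_I(\widehat g)$ and define

$$\widehat S=\sum_{I\in\mathcal I}\arctan(\widehat D_I)\,(\widehat\Delta_{I_2}-\widehat\Delta_{I_4}),\qquad \widehat Q=\ell\sum_{I\in\mathcal I}\frac{\widehat\Delta_{I_2}^2}{1+\widehat D_I^2}.$$

Let $\widehat\beta_n$ be $\widehat S/\widehat Q$ clipped to $[0,L]$. Ratios with zero denominator are set to zero.

The increment over $I_2$ enters the difference of the two minima wherever those minima are located, so it serves as an instrument. Subtracting the increment over $I_4$ makes the instruments orthogonal across scales.

**Theorem 1.** *Under Assumptions 1–4, $E(\widehat\beta_n-\beta)^2\le C(\log n)^{-3}$.*

### 3.3 Confidence intervals

Fix $\eta>0$ and $z>0$, and put

$$\widehat\Gamma^2=\sum_{I\in\mathcal I}\big(\arctan^2(\widehat D_I)+\eta\big)(\widehat\Delta_{I_2}-\widehat\Delta_{I_4})^2,\qquad \mathcal C_n=\{x:|\widehat S-x\widehat Q|\le z\widehat\Gamma\}.$$

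**Theorem 2.** *Fix $(X,c)$ satisfying Assumptions 1 and 2. Let the slope, a deterministic residual and the noise laws depend on $n$ in any way allowed by Assumptions 3 and 4. Then $\mathcal C_n$ has length $O_p((\log n)^{-3/2})$, and*

$$\liminf_{n\to\infty}\mathbb P(\beta\in\mathcal C_n)\ge\mathbb P(|\mathcal N(0,1)|\le z).$$

Coverage is thus uniform over residual paths. By conditioning, it extends to independent random residuals.

## 4 Lower bounds for irregular residuals

An *oracle estimator* is a possibly randomized function of the whole path of $(X,c)$ and the exact values $g_{t_0},\dots,g_{t_n}$. It is *linear* if it has the form $w+\sum_iw_ig_{t_i}$, where the coefficients are arbitrary functions of $(X,c)$. Examples are least squares, generalized least squares with a prescribed covariance, and regression on differences of any order.

**Theorem 3.** *Fix any $(X,c)$ satisfying Assumptions 1 and 2. Let $\mathcal Z$ be the set of continuous functions from $[0,1]$ to $[0,1]$.*

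*(a) Every oracle estimator satisfies*

$$\sup_{\beta\in[0,1],\,\zeta\in\mathcal Z}E(\check\beta-\beta)^2\ge C^{-1}(\log n)^{-3}.$$

*(b) Every linear oracle estimator satisfies*

$$\sup_{\beta\in[0,1],\,\zeta\in\mathcal Z}E(\check\beta-\beta)^2\ge C^{-1}(\log n)^{-2}.$$

*(c) There is one law on $\mathcal Z$, not depending on $n$, with the following property. If $\zeta$ has this law and is independent of $(X,c)$, every oracle estimator satisfies*

$$\sup_{\beta\in[0,1]}E(\check\beta-\beta)^2\ge C^{-1}(\log n)^{-3}(\log\log n)^{-4}.$$

When the noise is Gaussian, the oracle can simulate the observations. Theorems 1 and 3(a) therefore give the following.

**Corollary 1.** *$R_n(0)\asymp(\log n)^{-3/2}$.*

**Remark 1.** The same two theorems show that $(\log n)^{-3/2}$ is also the minimax rate for the oracle. For irregular residuals, not observing $g$ and $c$ costs only a constant factor.

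## 5 Smooth residuals: the second estimator

For $s>0$ a single scale suffices. Let $K$ be the largest power of 4 not exceeding $\theta n^{1/\max(4,\,4s+2)}$, where $\theta\in(0,1]$ is a constant. For $x\in\mathbb R^K$ and $0\le l<K/4$, define the outer and inner increments

$$\nabla^{\rm o}_lx=x_{4l+4}-x_{4l+1},\qquad\nabla^{\rm i}_lx=x_{4l+3}-x_{4l+2}.$$

Put

$$\widetilde S=\sum_l\nabla^{\rm o}_l\widehat g\;\nabla^{\rm i}_l\widehat c,\qquad\widetilde Q=\sum_l\nabla^{\rm o}_l\widehat c\;\nabla^{\rm i}_l\widehat c,$$

and let $\widetilde\beta_n$ be $\widetilde S/\widetilde Q$ clipped to $[0,L]$. Using the inner increment as an instrument removes the attenuation bias caused by estimating $c$.

**Theorem 4.** *Let $0<s<1$ and $\rho_n=n^{-s/\max(4,\,4s+2)}$.*

*(a) Under Assumptions 1–5, for a sufficiently small fixed $\theta$ depending only on $L$, we have $E(\widetilde\beta_n-\beta)^2\le C\rho_n^2$.*

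*(b) If $L$ exceeds a constant depending only on $s$, then $R_n(s)\ge\rho_n/C$. This holds already for Gaussian noise and a continuous price without drift or leverage. For $s=1/2$ it holds already when $\zeta$, and hence $g$, is a continuous Itô process.*

## 6 A user's guide

Table 1 collects the results for large enough $L$.

| Bounded exogenous residual | Minimax rate | Attained by |
|---|---|---|
| no smoothness | $(\log n)^{-3/2}$ | $\widehat\beta_n$; by no linear oracle estimator |
| $0<s<1/2$ | $n^{-s/4}$ | $\widetilde\beta_n$, $K\asymp n^{1/4}$ |
| $s=1/2$, such as Itô with bounded coefficients | $n^{-1/8}$ | $\widetilde\beta_n$, $K\asymp n^{1/4}$ |
| $1/2<s<1$ | $n^{-s/(4s+2)}$ | $\widetilde\beta_n$, $K\asymp n^{1/(4s+2)}$ |

*Table 1. Root mean squared error for the slope.*

One choice of $K$ serves all $s\in(0,1/2]$. For larger $s$, the tuning uses the value of $s$.

The first row is an asymptotic statement. We have not optimized its constants, and we do not claim that $\widehat\beta_n$ is usable at present sample sizes. Its practical message is that any polynomial error bound for $\beta$ must rest on an assumption about the residual beyond independence and continuity.

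## 7 Conclusion

Under Assumptions 1–4, the sensitivity of noise variance to volatility can be recovered from one fixed interval with no smoothness of the residual. The best possible rate is $(\log n)^{-3/2}$, and reaching it requires a nonlinear method. Any positive Hölder smoothness makes the rate polynomial. We have not treated sharp constants, volatility jumps or irregular sampling times.

## 8 Appendix

Write $\xi=O_*(a)$ if $E(|\xi|^q|\mathcal F_0)\le C_qa^q$ for every $q\ge1$. Here $a$ may be $\mathcal F_0$-measurable, and the constants are uniform over models, $n$ and all indices. Such bounds add by Minkowski's inequality and multiply by Hölder's. By Burkholder's inequality, martingale differences of orders $O_*(a_i)$ sum to $O_*((\sum a_i^2)^{1/2})$.

Put $N_t=\int_0^tc_u\gamma_u\,dB_u$, $v=c^2\gamma^2$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\epsilon_i:t_i<t)$. By Assumption 3, an $\mathcal F^{(0)}$-measurable variable has the same conditional expectation given $\mathcal G_t$ as given $\mathcal F_t$.

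By Assumption 1, $\sup_{u\ge t}(c_u/c_t)^{\pm1}$ has bounded moments of all orders given $\mathcal F_t$. Hence $\sup c$ and $1/\inf c$ are $O_*(1)$, and the oscillation of $c$ on an interval $I$ is $O_*(|I|^{1/2})$. For an $\mathcal F_0$-measurable function $\kappa$,

$$\int\kappa\,dc=O_*(\|\kappa\|_{L^2}). \tag{2}$$

We use two further elementary facts.

*Differences of averages.* Let $p,p'$ be probability measures on the time axis, with the support of $p$ to the left of that of $p'$. For a continuous semimartingale $x$,

$$\int x\,dp'-\int x\,dp=\int\kappa\,dx,\qquad\kappa(t)=p'([t,1])-p([t,1]). \tag{3}$$

This kernel lies in $[0,1]$, equals 1 between the supports, and vanishes outside their convex hull. Its integral is the distance between the two barycenters.

*Ratios.* Let $\check\beta$ be $S'/Q'$ clipped to $[0,L]$, and let $Q>0$. Then

$$|\check\beta-\beta|\le\frac{2|S'-\beta Q'|}{Q}+\frac{4L(Q'-Q)^2}{Q^2}. \tag{4}$$

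The first term suffices if $|Q'-Q|\le Q/2$. Otherwise the second exceeds $L$.

### 8.1 The local estimates

**Lemma 2.** *Let Assumptions 1–4 hold, let $K\le n^{1/4}$ be a power of 4, and put $\delta=K^{1/2}n^{-1/4}$. Then*

$$\widehat c_k=\bar c_k+u_k+r_k,\qquad\widehat g_k=\bar\zeta_k+\beta\bar c_k+r'_k,$$

*where the Euclidean norms $\|r\|$ and $\|r'\|$ are $O_*(\delta)$. The $u_k$ are martingale differences for $\{\mathcal G_{kh}\}$, with $u_k=O_*(\delta)$ and*

$$\big|E\big(u_k(N_{kh}-N_{(k-1)h})\,\big|\,\mathcal G_{(k-1)h}\big)\big|\le Cn^{-1/4}c_{(k-1)h}^2. \tag{5}$$

*The constant in (5) depends only on $L$.*

*Proof.* Suppose first that $J=0$. Let $U_a^\circ$ be $U_a$ computed without the price drift, and let $s_a$ be the start of window $a$. Both differences in $U_a^\circ$ are $O_*(n^{-1/4})$, so $U_a^\circ=O_*(1)$.

The drift changes each difference by $O(n^{-1/2})$. Clipping changes a number $x$ by at most $|x|^3n^{-1/4}$. So the clipped $U_a$ equals $U_a^\circ+O_*(n^{-1/4})$.

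Integrating out the noise in window $a$ leaves the noise-free product, because the two differences use disjoint observations. In the representation (3), the outer kernel equals 1 on the support of the inner kernel $\kappa$, and $\int\kappa\,dt=m/n$. Therefore

$$E(U_a^\circ|\mathcal G_{s_a})=\frac nmE\Big(\int\kappa c\,dt\,\Big|\,\mathcal F_{s_a}\Big)=c_{s_a}+O_*(n^{-1/4}).$$

The value $c_{s_a}$ differs from the window average of $c$ by $O_*(n^{-1/4})$. Let $u_k$ be the average of $U_a^\circ-E(U_a^\circ|\mathcal G_{s_a})$ over the $M/K$ windows of block $k$. Then $u_k=O_*(\delta)$ and $r_k=O_*(n^{-1/4})$, so $\|r\|=O_*(\delta)$.

By orthogonality of martingale differences, the conditional expectation in (5) is an average over windows of the conditional expectations of $U_a^\circ(N_{s_{a+1}}-N_{s_a})$. Integrate out the noise and condition on $\mathcal F_{s_a}$. The two factors then have $L^2$ norms at most $Cc_{s_a}$ and $Cc_{s_a}n^{-1/4}$. The Cauchy–Schwarz inequality gives (5).

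Similarly, the clipped $V_i$ equals $\frac12(\epsilon_{2i+1}-\epsilon_{2i})^2+O_*(n^{-1/4})$. Given $\mathcal F^{(0)}$, the leading terms are independent with means $\frac12(g_{t_{2i}}+g_{t_{2i+1}})$. A block contains at least $n^{3/4}/C$ of them, so $r_k'=O_*(n^{-1/4})$.

Finally, jumps alter at most $\nu$ of the clipped $U_a$ and at most $\nu$ of the clipped $V_i$, each by at most $2n^{1/8}$. The vectors $\widehat c$ and $\widehat g$ thus change in norm by at most $C\nu n^{1/8}K/M\le C\nu\delta$. ∎

### 8.2 Proof of Lemma 1

Since $e^{-F_I}=\frac14\sum_{i=1}^4e^{-F_{I_i}}$, we have $F_I\le\min_iF_{I_i}+\log4$. Hence

$$|D_I|\le\sum_{i=1}^4\big(F_{I_i}-\min_{i'}F_{I_{i'}}\big)\le\sum_{i=1}^4F_{I_i}-4F_I+4\log4 .$$

Let $f_j$ be the average of $F_A$ over the cells of generation $j$. The average of $|D_I|$ over that generation is then at most $4(f_{j+1}-f_j)+4\log4$. Summing over $\ell\le j<2\ell$ gives the bound $4(f_{2\ell}-f_\ell)+4\ell\log4$. Nonnegativity of $z$ gives $f_\ell\ge0$, and Jensen's inequality gives $f_{2\ell}\le\ell L$. ∎

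### 8.3 Proof of Theorem 1

Here $\delta\asymp h^{1/2}\asymp n^{-1/8}$. The choice of $\ell$ gives

$$\#\mathcal I\le n^{1/8},\qquad n^{-1/8}\le C|I|\ \ (I\in\mathcal I),\qquad\sum_{I\in\mathcal I}|I|^{3/2}\le2^{1-\ell}. \tag{6}$$

By Lemma 2, $\widehat c_k=c_{kh}+O_*(n^{-1/8})$. Hence $\widehat\Delta_A=\int_Adc+O_*(n^{-1/8})$. Define

$$D_I=D_I(\bar\zeta),\qquad\phi_I=\arctan D_I,\qquad w_I=(1+D_I^2)^{-1},\qquad\psi_I=1_{I_2}-1_{I_4}.$$

All of these are $\mathcal F_0$-measurable.

**Step 1: linearizing the minima.** The map $F_A$ is $\ell$-Lipschitz for the maximum norm. Therefore

$$F_A(\widehat g)=F_A(\bar\zeta)-\log\sum_kp_{A,k}\,e^{-\ell\beta\bar c_k}+O_*(\ell n^{-1/8}),$$

where $p_{A,k}\propto e^{-\ell\bar\zeta_k}$ are $\mathcal F_0$-measurable probabilities on the blocks in $A$. For any probabilities $p_k$ and reals $x_k$, Jensen's inequality and Hoeffding's lemma give

$$0\le\log\sum p_ke^{-x_k}+\sum p_kx_k\le\tfrac18(\max x-\min x)^2 .$$

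Apply this on $I_1$ and on $I_3$, and use (3) and (6). We obtain

$$\widehat D_I=D_I+\ell\beta\int\kappa_I\,dc+O_*(\ell^2|I|).$$

The kernel $\kappa_I$ is $\mathcal F_0$-measurable, lies in $[0,1]$, equals 1 on $I_2$, and vanishes outside $I_1\cup I_2\cup I_3$. In particular $\kappa_I\psi_I=1_{I_2}$.

Since $\ell|I|^{1/2}\le1$, we have $\widehat D_I-D_I=O_*(\ell|I|^{1/2})$. The second derivative of $\arctan$ is bounded, so

$$\arctan\widehat D_I=\phi_I+\ell\beta w_I\int\kappa_I\,dc+O_*(\ell^2|I|),\qquad\frac1{1+\widehat D_I^2}=w_I+O_*(\ell|I|^{1/2}). \tag{7}$$

**Step 2: summing over cells.** Let $f_I,f_I'$ be uniformly bounded $\mathcal F_0$-measurable functions supported in $I$. Then

$$\int f_I\,dc\int f'_I\,dc=\int f_If_I'v\,dt+\xi_I+O_*(|I|^{3/2}),$$

where $\xi_I=\int f_I\,dN\int f_I'\,dN-\int f_If_I'v\,dt=O_*(|I|)$. Within generation $j$ the $\xi_I$ are martingale differences, so they sum to $O_*(2^{-j})$. Consequently

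$$\sum_{I\in\mathcal I}\int f_I\,dc\int f_I'\,dc=\sum_{I\in\mathcal I}\int f_If_I'v\,dt+O_*(2^{-\ell}). \tag{8}$$

In $\widehat S$, replace $\widehat\Delta_{I_2}-\widehat\Delta_{I_4}$ by $\int\psi_I\,dc$. By (6) and the boundedness of $\arctan$, this costs $O_*(1)$. In $\widehat Q$, use $\widehat\Delta_{I_2}^2=(\int_{I_2}dc)^2+O_*(|I|^{3/2})$. Since $\ell^22^{-\ell}$ is bounded, (6)–(8) yield

$$\widehat S=\int\sum_I\phi_I\psi_I\,dc+\beta Q+O_*(1),\qquad\widehat Q=Q+O_*(1),\qquad Q=\ell\sum_Iw_I\int_{I_2}v\,dt. \tag{9}$$

**Step 3: the two main terms.** Each $\psi_I$ has integral zero, and the $\psi$'s of earlier generations are constant on $I$. The $\psi_I$ are therefore orthogonal, and $\|\sum\phi_I\psi_I\|_{L^2}^2\le\pi^2\ell/8$. By (2) and (9),

$$\widehat S-\beta\widehat Q=O_*(\ell^{1/2}).$$

Next, $w_I\ge(1+|D_I|)^{-2}$, and $x\mapsto(1+x)^{-2}$ is convex and decreasing on $[0,\infty)$. Lemma 1 and Jensen's inequality give

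$$\sum_I|I|\,w_I\ge\ell T(1+4L+4\log4)^{-2}.$$

Hence $Q\ge\ell^2(\inf c)^2/C$, so $1/Q=O_*(\ell^{-2})$. Inequality (4) now gives $\widehat\beta_n-\beta=O_*(\ell^{-3/2})$. ∎

### 8.4 Proof of Theorem 2

Define the deterministic functions

$$\Phi_n=\ell^{-1/2}\sum_I\phi_I\psi_I,\qquad\Psi_n=\ell^{-1}\sum_I\phi_I^2\psi_I^2,\qquad\Theta_n=\ell^{-1}\sum_I\psi_I^2.$$

By (6)–(9),

$$\frac{\widehat S-\beta\widehat Q}{\sqrt\ell}=\int\Phi_n\,dc+o_p(1),\qquad\frac{\widehat\Gamma^2}\ell=\int(\Psi_n+\eta\Theta_n)v\,dt+o_p(1).$$

Thus $\widehat\Gamma=O_p(\ell^{1/2})$. Together with $1/\widehat Q=O_p(\ell^{-2})$, this bounds the length.

Under the uniform law on $[0,T)$, the function $\sqrt\ell\,\Phi_n$ is a sum of $\ell$ bounded martingale differences, one for each generation. So $\|\Phi_n\|_{L^4}\le C$. The functions $\Phi_n$, $\Phi_n^2-\Psi_n$ and $\Theta_n-\frac121_{[0,T)}$ are then bounded in $L^2$. Each integrates to zero on every cell of generation $\ell$, so all three converge weakly to zero in $L^2[0,1]$.

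Every subsequence has a further subsequence along which $\Phi_n^2$ converges weakly in $L^2$ to some $f\ge0$. Along it,

$$\widehat\Gamma^2/\ell\overset{\mathbb P}\longrightarrow\int_0^1(f+\eta/2)v\,dt>0,\qquad\int_0^1\Phi_nc\mu\,dt\to0 .$$

The continuous martingales $\int_0^t\Phi_n\,dN$ have three properties:

- their brackets converge to $\int_0^tfv\,du$;
- their brackets with $B$, namely $\int_0^t\Phi_nc\gamma\,du$, converge to zero;
- their brackets with any bounded martingale orthogonal to $B$ vanish.

By Jacod (1997, Theorem 2.1), these properties imply that the terminal values converge stably to a centered mixed normal with variance $\int_0^1fv\,dt$. So $(\widehat S-\beta\widehat Q)/\widehat\Gamma$ converges in law to a standard normal multiplied by an independent factor in $[0,1]$. The coverage bound follows. ∎

### 8.5 Proof of Theorem 3

Let $f_0(x)=2\sin^2(\pi x)1_{[0,1]}(x)$, a density with Fisher information $4\pi^2$. We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose $\beta$ has density $f_0$, and we observe finitely many variables $\beta d_i+e_i$ with known $d_i$. Suppose the $e_i$ are independent of each other and of $\beta$, with $C^1$ densities of Fisher information $\iota_i$. Then every estimator satisfies

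$$E(\check\beta-\beta)^2\ge\Big(4\pi^2+\sum_id_i^2\iota_i\Big)^{-1}. \tag{10}$$

**Expanding the regressor.** Let $\Lambda_{jk}(t)=(1-|2^jt-k|)_+$ for $0\le k\le2^j$. For each $j$ these functions sum to 1 on $[0,1]$. Let $p$ be the smallest integer with $2^p>2n$, and let $t_{jk}$ be an observation time nearest to $k2^{-j}$, with ties broken to the left.

Put $c^{[j]}=\sum_kc_{t_{jk}}\Lambda_{jk}$ and $c^{[-1]}=0$. Write $c^{[j]}-c^{[j-1]}=\sum_kd_{jk}\Lambda_{jk}$. Since $2^{-p}<1/(2n)$, we have $c^{[p]}(t_i)=c_{t_i}$. Hence

$$c_{t_i}=\sum_{j=0}^p\sum_kd_{jk}\Lambda_{jk}(t_i).$$

For $1\le j\le p$, each $d_{jk}$ is either zero or an average of two signed increments of $c$ over intervals of length at most $5\cdot2^{-j}$. The $d_{0k}$ are values of $c$. Therefore

$$\sum_kEd_{jk}^2\le C,\qquad0\le j\le p. \tag{11}$$

**Parts (a) and (c).** Take weights $a_j\ge0$ with $\sum_ja_j\le1$, positive for $j\le p$. Let $\beta$ and $\xi_{jk}$ be independent with density $f_0$, and independent of $(X,c)$. Set

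$$\zeta=\sum_{j\ge0}a_j\sum_k\xi_{jk}\Lambda_{jk}.$$

The series converges uniformly, so $\zeta\in\mathcal Z$.

Condition on $(X,c)$, on the $\xi_{jk}$ with $j>p$, and on any randomization. The values $g_{t_i}$ are then functions of the variables $\beta d_{jk}+a_j\xi_{jk}$ with $j\le p$. Apply (10), take expectations, and use Jensen's inequality and (11). This gives

$$E(\check\beta-\beta)^2\ge\frac1{4\pi^2}\Big(1+C\sum_{j\le p}a_j^{-2}\Big)^{-1}.$$

For (a), take $a_j=1/(p+1)$ for $j\le p$ and $a_j=0$ otherwise. The sum is $(p+1)^3$. For (c), take $a_j$ proportional to $1/((j+2)\log^2(j+2))$. The sum is at most $Cp^3\log^4p$. In both cases the maximal risk is at least this Bayes risk.

**Part (b).** Draw $j^*$ uniformly from $\{0,\dots,p\}$, and draw independent random signs $\varsigma_k$. Set

$$\zeta=\tfrac12+\tfrac12\sum_k\varsigma_k\Lambda_{j^*k}\in\mathcal Z .$$

Given $(X,c)$ and $\beta$, the mean squared error of a linear estimator depends only on the mean and covariance of $\zeta$. These agree with those of $\frac12+\sum_{j\le p}\sum_ke_{jk}\Lambda_{jk}$, where the $e_{jk}$ are independent $\mathcal N(0,1/(4p+4))$. For this Gaussian residual, (10) and (11) bound the Bayes risk below by $(4\pi^2+C(p+1)^2)^{-1}$. ∎

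### 8.6 Proof of Theorem 4

#### 8.6.1 The upper bound

Since $K\le n^{1/4}$, we have $\delta\le K^{-1/2}$. Write

$$\nabla^{\rm i}_l\widehat c=x_l+x_l',\qquad x_l=\nabla^{\rm i}_l\bar N+\nabla_l^{\rm i}u.$$

The remainder $x'$ collects the drift of $c$ and the errors $r$. By Lemma 2,

$$x_l=O_*(K^{-1/2}),\qquad\|x'\|=O_*(K^{-1/2}),\qquad\|\nabla^{\rm i}\widehat c\|=O_*(1).$$

Moreover, $x_l$ is $\mathcal G_{(4l+3)h}$-measurable and centered given $\mathcal G_{(4l+1)h}$.

It follows that $u_{4l+1}x_l$ and $u_{4l+4}x_l$ are martingale differences in $l$, so $\sum_l x_l\nabla^{\rm o}_lu=O_*(\delta)$. By the Cauchy–Schwarz inequality, the sums

$$\sum_l x_l'\,\nabla^{\rm o}_lu,\qquad\sum_l\nabla^{\rm o}_lr\,\nabla^{\rm i}_l\widehat c,\qquad\sum_l\nabla^{\rm o}_lr'\,\nabla^{\rm i}_l\widehat c$$

are also $O_*(\delta)$. Since $\zeta$ is $\mathcal F_0$-measurable, the same two arguments give

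$$\widetilde S-\beta\widetilde Q=\sum_l\nabla_l^{\rm o}\bar\zeta\,(x_l+x_l')+O_*(\delta)=O_*\big(K^{-1/2}\|\nabla^{\rm o}\bar\zeta\|+\delta\big). \tag{12}$$

Likewise $\widetilde Q=\sum_lx_l\nabla^{\rm o}_l\bar N+O_*(K^{-1/2})$. Each summand is $O_*(1/K)$, so centering the summands gives

$$\widetilde Q=Q+O_*(K^{-1/2}),\qquad Q=\sum_lE\big(x_l\nabla_l^{\rm o}\bar N\,\big|\,\mathcal G_{4lh}\big).$$

In (3), the outer kernel equals 1 on the two middle blocks, and the inner kernel has integral $h$. By the Itô isometry and (5), the $l$-th term of $Q$ is at least

$$c_{4lh}^2\,(h/C-Cn^{-1/4}),$$

with $C$ depending only on $L$. We have $h\ge Tn^{-1/4}/\theta$, so a small $\theta$ ensures $Q\ge(\inf c)^2/C$.

Assumption 5 gives $E\|\nabla^{\rm o}\bar\zeta\|^2\le CK^{1-2s}$. By (4) and (12),

$$E(\widetilde\beta_n-\beta)^2\le C\big(K^{-2s}+Kn^{-1/2}+K^{-2}\big).$$

The choice of $K$ gives $K^{2s+1}\le n^{1/2}$ and $K^{-s}\asymp\rho_n$. This proves (a). ∎

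#### 8.6.2 A Gaussian comparison

**Lemma 3.** *Let $c^0,c^1,g$ be deterministic continuous functions bounded below by $1/2$. Let $P_j$ be the law of the observations when $X=\int\sqrt{c^j}\,dW$ and the noise is Gaussian with variance $g$. Then*

$$\mathrm{TV}(P_0,P_1)\le Cn^{1/4}\|c^1-c^0\|_{L^2}.$$

*Proof.* The observation $Y_0$ is independent of the others and has the same law in both models, so we may drop it. Let $H$ be the matrix mapping $(Y_1,\dots,Y_n)$ to $(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$.

The covariance matrices of the image satisfy $\Sigma_j\succeq A/2$, where $A=n^{-1}\mathrm{Id}+HH^\top$. Their difference $G=\Sigma_1-\Sigma_0$ is diagonal, with entries $G_i=\int_{t_{i-1}}^{t_i}(c^1-c^0)\,dt$. The symmetrized Kullback–Leibler divergence is

$$\tfrac12\operatorname{tr}(\Sigma_0^{-1}G\Sigma_1^{-1}G)\le2\sum_{i,k}G_iG_k(A^{-1})_{ik}^2\le2\sum_iG_i^2(A^{-2})_{ii}.$$

The matrix $HH^\top$ has eigenvalues $4\sin^2(\vartheta_k/2)$, where $\vartheta_k=(2k-1)\pi/(2n+1)$. Its unit eigenvectors have entries $2(2n+1)^{-1/2}\cos((i-\frac12)\vartheta_k)$. Hence

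$$(A^{-2})_{ii}\le\frac Cn\sum_{k=1}^n\Big(\frac1n+\frac{k^2}{n^2}\Big)^{-2}\le Cn^{3/2}.$$

Since $\sum_iG_i^2\le n^{-1}\|c^1-c^0\|_{L^2}^2$, Pinsker's inequality completes the proof. ∎

#### 8.6.3 The lower bound

**Two Gaussian hypotheses.** Put

$$\omega_k=(k-\tfrac12)\pi,\qquad e_k(t)=\sqrt2\sin(\omega_kt),\qquad\lambda_k=\omega_k^{-1},\qquad\lambda_k'=\omega_k^{-s-1/2}.$$

Let $\xi_k,\xi_k'$ be independent standard normals. The $e_k$ are orthonormal in $L^2[0,1]$, and $\sum\lambda_k\xi_ke_k$ is a Brownian motion.

Let $k_n=\lceil n^{1/\max(4,\,4s+2)}\rceil$ and $\tau=\tau_0k_n^{-s}$. The constants $\tau_0,a\in(0,1/2]$ are chosen below. For $j=0,1$, define

$$c^j=1+a\sum_kx_k^je_k,\qquad g=4+a\sum_ky_ke_k,\qquad\zeta^j=g-\beta_jc^j,$$

with the following coefficients.

- If $s\le1/2$, take $\beta_0=0$ and $\beta_1=\tau$. With $\varrho_k=\tau\lambda_k/\lambda'_k\le\tau$, set
$$y_k=\lambda_k'\xi_k',\qquad x_k^0=\lambda_k\xi_k,\qquad x_k^1=\lambda_k\big(\sqrt{1-\varrho_k^2}\,\xi_k+\varrho_k\xi_k'\big).$$
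- If $s>1/2$, take $\beta_0=1$ and $\beta_1=1+\tau$. Set
$$y_k=\lambda_k\xi_k+\lambda_k'\xi_k',\qquad x_k^j=\lambda_k\xi_k/\beta_j.$$

In every case $c^j$ is a Brownian motion started at 1, with volatility in $[a/2,a]$. The variable $y_k-\beta_jx_k^j$ is uncorrelated with $x_k^j$ and has variance at most $(\lambda_k')^2$. So $\zeta^j$ is independent of $c^j$, and

$$E|\zeta^j_t-\zeta^j_u|^2\le Ca^2\sum_k\omega_k^{-2s-1}\min(1,\omega_k^2|t-u|^2)\le Ca^2|t-u|^{2s}.$$

By Gaussianity and Kolmogorov's criterion, $E\sup_t|\zeta^j_t-\zeta_0^j|\le Ca$, where $\zeta_0^j=4-\beta_j$. Let $\mathcal E_j$ be the event that $c^j$ stays in $[1/2,3/2]$ and $\zeta^j$ stays in $[1,5]$. Fix $a$, depending only on $s$, so that $\mathbb P(\mathcal E_j)\ge7/8$ for $j=0,1$.

**Moving the hypotheses into $\mathcal P_s$.** Replace $\zeta^j$ by $\chi(\zeta^j)$. Here $\chi:\mathbb R\to[1/2,6]$ is smooth, 1-Lipschitz, constant near $\pm\infty$, and equal to the identity on $[1,5]$. Replace $c^j$ by the strong solution of

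$$d\tilde c_t=\frac{\tilde c_t}{(\tilde c_t\vee\frac12)\wedge\frac32}\,dc^j_t,\qquad\tilde c_0=1.$$

Define the noise variance by (1) with slope $\beta_j$. Take Gaussian noise and $X=\int\sqrt{\tilde c}\,dW$, with $W$ independent of everything else.

Once $L$ is large enough in terms of $s$, both models belong to $\mathcal P_s$. The modifications change nothing on $\mathcal E_j$. For $s=1/2$, the process $\zeta^j$ is a Brownian motion, so $\chi(\zeta^j)$ is a continuous Itô process with bounded coefficients.

**Coupling.** Consider the Kullback–Leibler divergence of the law of $(x_k^1,y_k)$ from that of $(x_k^0,y_k)$. For $s\le1/2$ it equals $-\frac12\log(1-\varrho_k^2)$. For $s>1/2$, conditioning on the first coordinate bounds it by $C\tau^2(1+(\lambda_k/\lambda_k')^2)$. In both cases it is at most $C\tau^2k^{2s-1}$. Its sum over $k\le k_n$ is therefore at most $C\tau_0^2$.

By Pinsker's inequality, the coefficient pairs with $k\le k_n$ can be recoupled so that they all agree under the two hypotheses with probability at least $1-C\tau_0$. Independently of this, keep the coupling displayed above for $k>k_n$. There the $y_k$ agree, and

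$$E\sum_{k>k_n}(x_k^1-x_k^0)^2\le\begin{cases}C\tau^2k_n^{2s-2},&s\le1/2,\\ C\tau^2k_n^{-1},&s>1/2.\end{cases}$$

Both bounds are at most $C\tau_0^2n^{-1/2}$.

Suppose the low-frequency pairs agree and $\mathcal E_0\cap\mathcal E_1$ occurs. Then the two models have the same noise variance $g\ge1$, and

$$\|c^1-c^0\|_{L^2}^2=a^2\sum_{k>k_n}(x_k^1-x_k^0)^2.$$

Apply Lemma 3 conditionally on the coefficients, and then average. The total variation distance between the two laws of the observations is at most $\frac14+C\tau_0$. Choose $\tau_0$ so that this is at most $1/2$.

Any estimator must then err by at least $\tau/2$, with probability at least $1/4$, under one of the two hypotheses. Hence $R_n(s)\ge\tau/4\ge\rho_n/C$. ∎
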